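\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deterministic Lagrangian-based methods: sharp constants in non-ergodic convergence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xia and Li derived $O(1/k)$ and $O(1/k^2)$ non-ergodic rates for Lagrangian-based methods from prediction-correction frameworks. We determine how far the constants in such rates can be lowered. We consider deterministic methods whose number of steps is fixed in advance, and dimension-free bounds on the Lagrangian gap that hold for every feasible point and every multiplier $\lambda$. Let the objective be $\sigma$-strongly convex, and let the constraint matrix have norm at most $a$ and be accessed through products. Then the best bound proportional to $\|\lambda-\lambda^0\|^2$ after $k$ proximal steps is exactly
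$\frac{a^2}{2\sigma}\tan^2(\frac{\pi}{4k})\|\lambda-\lambda^0\|^2$.
A similar exact formula holds for two blocks of which one is strongly convex. Another holds for any number of blocks, if the last block has a Lipschitz gradient and a matrix of full row rank and only its subproblems are counted. For the forward sweeps of multi-block ADMM type methods we obtain asymptotically sharp constants. All upper bounds are attained by non-ergodic prediction-correction methods.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SHARP NON-ERGODIC BOUNDS}{SHARP NON-ERGODIC BOUNDS}

\section{Introduction}
We consider three convex problems with linear equality constraints. The first is
\begin{equation}\label{P1}\tag{P1}
\min\{f(x):~Ax=b\},
\end{equation}
with $A\in\R^{l\times n}$. If the variable splits into two blocks, the problem becomes
\begin{equation}\label{P2}\tag{P2}
\min\{f(x)=f_1(x_1)+f_2(x_2):~Ax=A_1x_1+A_2x_2=b\},
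\end{equation}
and with $m\geq2$ blocks it becomes
\begin{equation}\label{P3}\tag{P3}
\min\Big\{f(x)=\sum_{i=1}^mf_i(x_i):~Ax=\sum_{i=1}^mA_ix_i=b\Big\}.
\end{equation}
All functions are closed, proper and convex, and may take the value $+\infty$. We write $\Omega$ for the set of feasible points at which $f$ is finite.

The linearized augmented Lagrangian method treats \eqref{P1} by proximal steps on $f$ and products with $A$ and $A^T$. The alternating direction method of multipliers (ADMM) \cite{GM} and its multi-block variants \cite{HTY} minimize the augmented Lagrangian over one block at a time. Their classical $O(1/k)$ and $O(1/k^2)$ rates concern averages of the iterates \cite{CP,HY,Xu}. Non-ergodic rates of the same orders are proved in \cite{LL,ST,TZ}; see also the recent work \cite{ZSPY}. Zhang, Xia and Li \cite{ZXL} obtained such rates for all three problems from prediction-correction frameworks. Apart from a term that measures the gap at the starting point, their estimates for \eqref{P2} and \eqref{P3} have the form
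\begin{equation}\label{B}\tag{B}
f(x)-f(x')-\lambda^T(Ax-b)\leq
\frac{\omega}{2}\sum_{j=2}^m\Big\|\sum_{i=j}^mA_i(x_i'-x_i^0)\Big\|^2
+\frac{\alpha}{2}\|\lambda-\lambda^0\|^2 .
\end{equation}
Here $x$ is the last iterate and $(x^0,\lambda^0)$ is the starting point. For \eqref{P1}, the double sum is replaced by $\|x'-x^0\|^2$.

We ask for which $\omega,\alpha\geq0$ some method can guarantee \eqref{B} for all $x'\in\Omega$ and all $\lambda$. The two extreme cases are familiar error bounds. If $\omega=0$ and $\lambda^0=0$, then \eqref{B} says that $f(x)-\inf_\Omega f+\rho\|Ax-b\|\leq\alpha\rho^2/2$ for all $\rho\geq0$. If $\alpha=0$, it says that $x$ is feasible and bounds its objective error.

The orders $1/k$ and $1/k^2$ are known to be optimal in closely related models. This was shown by Ouyang and Xu \cite{OX} for first-order methods, by Woodworth and Srebro \cite{WS} for proximal oracles, and, for the order $1/k$, by Li and Lin \cite{LL} for ADMM type methods. These lower bounds leave a constant factor open.

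Exact constants are known for other oracles or other error measures. They include smooth minimization \cite{Drori,KF} and composite minimization with gradient access to the smooth term \cite{JDR}. Chari et al.\ \cite{CJRA} found the optimal leading constant of the squared distance to the solution, for proximal splitting of a convex and a strongly convex function. Chen et al.\ \cite{CSYZZ} found the exact minimax KKT residual on linear programs, among linear-span methods built on the linearized ADMM mapping. We know of no earlier result that gives the constant in an $O(1/k^2)$ bound of type \eqref{B} when the penalty parameters may be chosen freely.

{\bf Contributions.}
For deterministic methods, we reduce the question to whether a monotone staircase fits into a given ellipsoid or cylinder. If there is no staircase, a separating hyperplane yields a problem on which \eqref{B} fails. If there is one, it yields a non-ergodic prediction-correction method that satisfies \eqref{B}. The second implication needs a side condition when $m\geq3$ and the last block is smooth, and the staircases we use satisfy it.

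Put $\mu=\sigma/\|A_2\|^2$ if $f_2$ is $\sigma$-strongly convex. Put $\nu=\sigma_{\min}(A_mA_m^T)/L$ if $\nabla f_m$ is $L$-Lipschitz and $A_m$ has full row rank. Theorems \ref{TP2}--\ref{TP3} describe all attainable pairs $(\omega,\alpha)$ for every $k$. Their extreme cases are as follows.
\begin{itemize}
\item For strongly convex \eqref{P1} with $k$ proximal steps and $\omega=0$, the least $\alpha$ is $(\|A\|^2/\sigma)\tan^2\frac{\pi}{4k}$.
\item For \eqref{P2} with $k$ subproblems of the strongly convex block and $\omega=0$, the least $\alpha$ is $\mu^{-1}\tan^2\frac{\pi}{4k}$.
\item For \eqref{P3} with $k\geq2$ subproblems of the smooth block, one of which ends the run, and $\alpha=0$, the least $\omega$ is $\nu^{-1}\tan^2\frac{\pi}{4k-2}$, whatever $m$ is.
\end{itemize}
Theorem \ref{TF} treats $k$ forward sweeps $1,\dots,m$ with $m\geq3$, the order used in \cite{ZXL}. The table gives the limits as $k\to\infty$. In its first three rows, the other coefficient of \eqref{B} may be any sequence tending to zero.
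\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcc}
\hline
Setting & Quantity & \cite{ZXL} & Optimal\\
\hline
\eqref{P1}, $f$ strongly convex & $k^2\alpha\sigma/\|A\|^2$ & $\geq2$ & $\pi^2/16$\\
\eqref{P2}, $f_2$ strongly convex & $k^2\alpha\mu$ & $\geq4$ & $\pi^2/16$\\
\eqref{P3}, forward sweeps, $f_m$ smooth & $k^2\omega\nu$ & $\geq4$ & $\frac{\pi^2}{4}\cdot\frac{m-2}{m-1}$\\
\eqref{P3}, forward sweeps, general & $k^2\omega\alpha$ & $\geq1$ & $\frac{m-2}{m-1}$\\
\hline
\end{tabular}
\end{center}

Two differences from \cite{ZXL} qualify this comparison. First, our methods need $k$ in advance and theirs do not. The lower bounds cover both kinds, but we do not claim that one method attains them for all $k$ at once. Second, in the smooth case \cite{ZXL} proves \eqref{B} only at a saddle point $(x',\lambda)$. Our upper and lower bounds both concern the stronger requirement that \eqref{B} hold for all $(x',\lambda)$.

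{\bf Outline.}
Section \ref{S2} fixes the model and states the staircase condition. Section \ref{S3} constructs the methods and Section \ref{S4} proves the lower bound. Section \ref{S5} states the results for \eqref{P1}--\eqref{P3}, which are proved in the appendix.

{\bf Notation.}
We write $e_i$ for the coordinate vectors, $\one$ for the all-ones vector and $f^*$ for the conjugate of $f$. Quadratic forms are identified with symmetric matrices. A linear form $p$ and a quadratic form $H$ act on a tuple $u=(u_j)$ of vectors by $pu=\sum_jp(e_j)u_j$ and $H(u)=\sum_{j,t}H_{jt}\ip{u_j}{u_t}$. For a tuple of numbers $\xi$ and a vector $y$, we put $\xi\otimes y=(\xi_jy)_j$. For $c>0$ we read $\arctan\sqrt{c/0}$ as $\pi/2$.

\section{Preparations}\label{S2}
\subsection{Methods and attainable bounds}
We study \eqref{P3} under one of three assumptions.
\begin{itemize}
\item[(A0)] No further assumption is made, and $\mu=\nu=0$.
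\item[(A1)] $m=2$, $f_2$ is $\sigma$-strongly convex and $\mu\|A_2\|^2\leq\sigma$, where $\mu>0=\nu$.
\item[(A2)] $\nabla f_m$ is $L$-Lipschitz and $A_mA_m^T\succeq\nu LI$, where $\nu>0=\mu$.
\end{itemize}
A \emph{call} to block $i$ chooses $v\in\R^l$ and a penalty $\beta>0$. It returns a solution $x_i$ of
\begin{equation}\label{SP}
\min_{x_i}\Big\{f_i(x_i)-v^TA_ix_i+\frac\beta2\|A_ix_i\|^2\Big\}
\end{equation}
and the value $f_i(x_i)$. Every block minimization of an augmented Lagrangian has this form. For block $m$ we also admit $\beta=0$ under (A1) and $\beta=\infty$ under (A2). The latter call returns a solution and the multiplier of $\min\{f_m(x_m):A_mx_m=v\}$, and is a gradient evaluation when $A_m=I$. All subproblems are assumed to have solutions.

An \emph{order} is a sequence $i_1,\dots,i_N$ in which every block occurs. Under (A2) we require $i_N=m$.

\begin{definition}
A \emph{method following the order} is a deterministic procedure, defined in all dimensions, that knows $A,b,\mu,\nu,x^0,\lambda^0$ and learns about $f$ only through calls. It makes $N$ visits and then outputs a point $x$. Visit $s$ consists of any number of calls to block $i_s$, possibly none. The total number of calls is bounded by some $T$ independent of the problem.

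The pair $(\omega,\alpha)$ is \emph{attainable} if such a method satisfies \eqref{B} for all $x'\in\Omega$ and $\lambda\in\R^l$, on every problem of the class. It is \emph{attained non-ergodically} if, in addition, each visit has at most one call and each $x_i$ is the last solution returned for block $i$.
\end{definition}

No linear-span assumption is made. Since visits may be empty, lower bounds that count only the visits to block $m$ also cover methods that choose their blocks adaptively: insert $T$ copies of $1,\dots,m-1$ between those visits.

\subsection{Reduction to arbitrary convex functions}\label{S22}
Let $h_i=(f_i^*\circ A_i^T)^*$. By Fenchel's inequality, $h_i(A_ix_i)\leq f_i(x_i)$. If $A_i^T\eta\in\partial f_i(x_i)$, then equality holds and $\eta\in\partial h_i(A_ix_i)$. This applies to each solution of \eqref{SP} with $\eta=v-\beta A_ix_i$, and to the call with $\beta=\infty$. Hence a call for $(f_i,A_i)$ supplies a call for $(h_i,I)$, and a bound attained non-ergodically for the $h_i$ gives \eqref{B} for the $f_i$. Moreover, $h_2$ is $\mu$-strongly convex under (A1), and $h_m^*$ is $\nu$-strongly convex under (A2).

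We may also translate the variables and subtract $\ip{\lambda^0}{\cdot}$ from each $h_i$. As $x_1^0$ does not occur in \eqref{B}, the translation of block $1$ can absorb $b$. So in Sections \ref{S2}--\ref{S4} we assume
\[
A_i=I,\qquad b=0,\qquad x^0=0,\qquad\lambda^0=0 .
\]
Every call now has a unique answer.

Next we split off the known quadratic part of $f_m$ or $f_m^*$, a standard device (see, e.g., \cite{BR}). Put $g_i=f_i$ for $i<m$. The admissible functions $f_m$ are exactly
\begin{equation}\label{split}
f_m(x)=\frac\mu2\|x\|^2+\min_z\Big\{g_m(x-\nu z)+\frac\nu2\|z\|^2\Big\},
\end{equation}
where $g_m$ is any closed proper convex function; recall that $\mu\nu=0$. Furthermore,
\begin{equation}\label{graph}
\eta\in\partial f_m(x)\iff\eta-\mu x\in\partial g_m(x-\nu\eta),
\end{equation}
and in that case $z=\eta$ attains the minimum in \eqref{split}.

Write a feasible point as $x_i'=S_i-S_{i-1}$ with $S_0=S_m=0$. The double sum in \eqref{B} is then $\sum_j\|S_j\|^2$. For $u=(S_1,\dots,S_{m-1},\lambda,z)$, define linear forms on $\R^{m+1}$ by
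\[
p_iu=x_i',\quad q_iu=\lambda\quad(i<m),\qquad
p_mu=x_m'-\nu z,\quad q_mu=\lambda-\mu z .
\]
For $d\in\R^m$, define quadratic forms by
\begin{align*}
H_0(u)&=\omega\sum_j\|S_j\|^2+\alpha\|\lambda\|^2
+\mu(\|z\|^2+\|x_m'\|^2)+\nu(\|z\|^2+\|\lambda\|^2),\\
H_d(u)&=H_0(u)+2\sum_{i=1}^md_i\ip{p_iu}{q_iu}.
\end{align*}
Let $E(x,x',\lambda)$ be the left side of \eqref{B} minus the right side, and put
\[
\Gamma(x,u)=\sum_{i=1}^m\big[g_i(x_i)-g_i(p_iu)-\ip{q_iu}{x_i}\big]-\frac12H_0(u).
\]
Direct substitution gives
\begin{equation}\label{EG}
\Gamma(x,u)=E(x,x',\lambda)-\frac\mu2\|x_m-z\|^2\qquad\text{if }\nu=0.
\end{equation}

\subsection{Convergence conditions}
Set $\kappa=\omega\nu+\alpha\mu$. Summation by parts and completion of squares give
\begin{align*}
H_d(u)={}&\omega\sum_j\|S_j\|^2+\alpha\|\lambda\|^2+2\sum_j(d_j-d_{j+1})\ip{\lambda}{S_j}\\
&+(1-d_m^2)(\mu\|x_m'\|^2+\nu\|\lambda\|^2)
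+\mu\|z-d_mx_m'\|^2+\nu\|z-d_m\lambda\|^2 .
\end{align*}
The last two terms vanish for a suitable $z$, and $x_m'=-S_1$ under (A1). Hence, if $|d_m|\leq1$ or $\kappa>0$, then $H_d\succeq0$ is equivalent to the inequality \eqref{CC1} below.

\begin{framed}
\noindent{\bf[Staircase condition.]} There are $\theta_1,\dots,\theta_N\geq0$ such that the points $d^0=\one$, $d^s=d^{s-1}-\theta_se_{i_s}$ end at $d^N=0$, and every $d=d^s$ satisfies
\begin{equation}\label{CC1}\tag{CC1}
\sum_{j=1}^{m-1}(d_j-d_{j+1})^2\leq\omega\alpha+\kappa(1-d_m^2).
\end{equation}
\noindent{\bf[Side condition.]} If $\mu+\nu>0$, every $d=d^s$ with $i_s=m$ satisfies
\begin{equation}\label{CC2}\tag{CC2}
(1+\kappa)\sum_{j=1}^{m-2}(d_j-d_{j+1})^2\leq\kappa(1-d_{m-1}^2).
\end{equation}
\end{framed}

A sequence satisfying the first condition is called a \emph{staircase}. The side condition is automatic when $m=2$. Its only role is to keep the penalties nonnegative.

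\section{Prediction-correction framework built on a staircase}\label{S3}
Throughout this section we fix a staircase that satisfies the side condition. We first choose the step parameters.

\begin{lemma}\label{Lbeta}
Let $\theta_s>0$ and $i=i_s$. There is $\beta_s>0$ such that
\begin{equation}\label{beta}
H_{d^s}\succeq\frac{\theta_s}{2\beta_s}(q_i-\beta_sp_i)^2 .
\end{equation}
If $i=m$, it can be chosen so that $\beta_s\geq\mu$ and $\nu\beta_s\leq1$.
\end{lemma}

\begin{proof}
Write $p=p_i$ and $q=q_i$; both are nonzero. We claim that if $\theta>0$, $H\succeq0$ and $H+2\theta pq\succeq0$, then $H\succeq\frac{\theta}{2\beta}(q-\beta p)^2$ for some $\beta>0$.

Suppose first that $H\succ0$, and give linear forms the inner product defined by $H^{-1}$, with norm $|\cdot|$. The least eigenvalue of $2pq$ relative to $H$ is $\ip pq-|p||q|$. For $\beta=|q|/|p|$ we therefore have
\[
\frac{\theta}{2\beta}|q-\beta p|^2=\theta(|p||q|-\ip pq)\leq1,
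\]
which is the claim. In general, apply this to $H+\varepsilon I$ and let $\varepsilon\to0$. The resulting $\beta$ stay in a compact subset of $(0,\infty)$, because the norm of the form $(q-\beta p)^2/\beta$ tends to infinity as $\beta\to0$ or $\beta\to\infty$. Any limit point proves the claim. Taking $H=H_{d^s}$ gives \eqref{beta}.

Now let $i=m$ and $\mu+\nu>0$. Then $\kappa>0$, since otherwise the right side of \eqref{CC1} is zero and no positive step is possible. Let $H^{(t)}$ be the form $H_d$, where $d$ is $d^s$ with its last coordinate replaced by $t\in\R$. Put $c=d_{m-1}$ and $\Sigma=\sum_{j\leq m-2}(d_j-d_{j+1})^2$. By \eqref{CC1}, $H^{(t)}\succeq0$ exactly for $t\in[t_-,t_+]$, where
\[
t_\pm=\frac{c\pm\sqrt\Delta}{1+\kappa},\qquad
\Delta=\kappa^2+\kappa(1-c^2)+(1+\kappa)(\omega\alpha-\Sigma).
\]
By \eqref{CC2}, $\Delta\geq\kappa^2$. Apply the claim with $H=H^{(t_-)}$ and $\theta=t_+-t_-$. It gives $\beta>0$ and a form $K\succeq0$ such that, for all $t$,
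\[
H^{(t)}=K+\frac{t_+-t}{2\beta}(q-\beta p)^2+\frac{t-t_-}{2\beta}(q+\beta p)^2 .
\]
Since $t_-\leq d_m^s\leq t_+-\theta_s$, this $\beta$ satisfies \eqref{beta}.

To compute $\beta$, note that $q-\beta p$ vanishes at every zero of $H^{(t_-)}$. Under (A1), one zero is $S_1=-\alpha$, $\lambda=c-t_-$, $z=\alpha t_-$. There $p=\alpha$ and $q=\sqrt\Delta$, so $\beta=\sqrt\Delta/\alpha\geq\mu$. Under (A2), one zero is $S_j=d_{j+1}-d_j$ (with $d_m=t_-$), $\lambda=\omega$, $z=\omega t_-$. There $p=\sqrt\Delta$ and $q=\omega$, so $\beta=\omega/\sqrt\Delta\leq1/\nu$.
\end{proof}

By \eqref{beta}, the linear system $H_{d^s}\xi_s=q_i-\beta_sp_i$ has a solution $\xi_s\in\R^{m+1}$. Evaluating \eqref{beta} at $\xi_s$ gives
\begin{equation}\label{xi}
\theta_sH_{d^s}(\xi_s)\leq2\beta_s .
\end{equation}
Put $\tau_s=\theta_s/(1-d_i^s)\in(0,1]$. These parameters do not depend on $f$ and can be computed before the run.

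The method starts from $u^0=0$ and $x_1=\dots=x_m=0$. If $\theta_s=0$, it sets $u^s=u^{s-1}$. Otherwise it performs the following steps with $i=i_s$.

\begin{framed}
\noindent{\bf[Prediction step.]} Find $\widetilde x^s$ and $\eta^s$ such that, with $x_i^+=(1-\tau_s)x_i+\tau_s\widetilde x^s$,
\begin{equation}\label{PS}\tag{PS}
\eta^s+\beta_s\widetilde x^s=(q_i+\beta_sp_i)u^{s-1},\qquad\eta^s\in\partial g_i(x_i^+).
\end{equation}
If $i=m$ and $\nu>0$, require $\eta^s\in\partial g_m(\widetilde x^s)$ instead of the last inclusion.

\noindent{\bf[Correction step.]} Replace $x_i$ by $x_i^+$ and set
\begin{equation}\label{CS}\tag{CS}
u^s=u^{s-1}-\theta_s\,\xi_s\otimes(\widetilde x^s-p_iu^{s-1}).
\end{equation}
\end{framed}

Taking the subgradient at $x_i^+$ rather than at $\widetilde x^s$ is the Nesterov-type extrapolation \cite{Nes} by which \cite{LL,ZXL} obtain non-ergodic rates.

By \eqref{graph}, the prediction step is one call. Its penalty is $\beta_s/\tau_s$, except for block $m$ under (A1) or (A2), where it is $\beta_s/\tau_s-\mu$ or $\beta_s/(1-\nu\beta_s)$, respectively. These penalties are admissible by Lemma \ref{Lbeta}. Except for the smooth block, the solution returned is $x_i^+$.

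Under (A2), the blocks $x_1,\dots,x_{m-1}$ are final before visit $N$. We then spend that visit on the call
\begin{equation}\label{last}
\min_{x_m}\Big\{f_m(x_m)+\frac1{2\alpha}\|x_1+\dots+x_m\|^2\Big\}
\end{equation}
and output its solution, so that step $N$ of the framework is used only in the analysis. For $\alpha=0$, the penalty term stands for the constraint $\sum_ix_i=0$.

\begin{theorem}\label{Tup}
If the order has a staircase that satisfies the side condition, then $(\omega,\alpha)$ is attained non-ergodically.
\end{theorem}

\begin{proof}
Fix $u$ with all $g_i(p_iu)$ finite, and put
\[
G_i(y)=g_i(y)-g_i(p_iu)-\ip{q_iu}{y-p_iu}.
\]
Consider a step with $\theta_s>0$. Add the subgradient inequalities from $x_i^+$ to $x_i$ and to $p_iu$, with weights $1-d_i^{s-1}$ and $\theta_s$. This gives
\begin{equation}\label{one}
(1-d_i^s)G_i(x_i^+)-(1-d_i^{s-1})G_i(x_i)
\leq\theta_s\ip{\eta^s-q_iu}{\widetilde x^s-p_iu},
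\end{equation}
where a term of weight zero is omitted. For the smooth block, \eqref{one} also holds: by convexity its left side is at most $\theta_sG_m(\widetilde x^s)$, and $\eta^s\in\partial g_m(\widetilde x^s)$.

Put $v=u-u^{s-1}$ and $y=\widetilde x^s-p_iu^{s-1}$. By \eqref{PS}, we have $\eta^s-q_iu=-\beta_sy-q_iv$ and $\widetilde x^s-p_iu=y-p_iv$. Since $H_{d^{s-1}}=H_{d^s}+2\theta_sp_iq_i$,
\begin{align*}
&\tfrac12H_{d^{s-1}}(v)-\theta_s\ip{\eta^s-q_iu}{\widetilde x^s-p_iu}\\
&\qquad=\tfrac12H_{d^s}(v)+\theta_s\ip{y}{(q_i-\beta_sp_i)v}+\theta_s\beta_s\|y\|^2\\
&\qquad\geq\tfrac12H_{d^s}(v+\theta_s\xi_s\otimes y)=\tfrac12H_{d^s}(u-u^s),
\end{align*}
where the inequality is \eqref{xi}. Combine this with \eqref{one} and sum over $s$. We obtain $\sum_iG_i(x_i)\leq\frac12H_{\one}(u)$, that is, $\Gamma(x,u)\leq0$. If $\nu=0$, choose $z=x_m$ in \eqref{EG} to get \eqref{B}.

If $\nu>0$, choose $z=\nabla f_m(x_m')$ and $\lambda=\hat\lambda:=-\sum_ix_i/(\alpha+\nu)$. Then $\Gamma(x,u)\leq0$ reads
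\[
\sum_{i<m}f_i(x_i)+g_m(x_m)+\frac{\alpha+\nu}{2}\|\hat\lambda\|^2
\leq f(x')+\frac\omega2\sum_j\|S_j\|^2 .
\]
By \eqref{split}, $f_m(x_m+\nu\hat\lambda)\leq g_m(x_m)+\frac\nu2\|\hat\lambda\|^2$. After $x_m$ is replaced by $x_m+\nu\hat\lambda$, the residual $\sum_ix_i$ equals $-\alpha\hat\lambda$, and so
\[
f(x)+\frac1{2\alpha}\Big\|\sum_ix_i\Big\|^2\leq f(x')+\frac\omega2\sum_j\|S_j\|^2 .
\]
The solution of \eqref{last} makes the left side no larger. The last inequality is equivalent to \eqref{B} for all $\lambda$.
\end{proof}

\section{Necessity of the staircase condition}\label{S4}
The next proof uses a resisting oracle \cite{NY}, as Woodworth and Srebro \cite{WS} did for proximal calls. Obtaining methods and hard instances from dual semidefinite programs goes back to Drori and Taylor \cite{DT20,DT22}. Here the program has only one scalar unknown $\theta_s$ for each visit.

\begin{theorem}\label{Tlow}
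Under each of {\rm(A0)--(A2)}, if $(\omega,\alpha)$ is attainable along an order, then that order has a staircase.
\end{theorem}

\begin{proof}
Suppose that there is no staircase. Fix a method with at most $T$ calls, and let $l\geq T+(m+1)N$.

\emph{Step 1: separation.} Let $\Theta$ be the polytope of all $\theta\geq0$ with $\sum_{r:i_r=i}\theta_r=1$ for every $i$. For $\theta\in\Theta$ we have $d_i^s=\sum_{r>s,\,i_r=i}\theta_r$. The endpoints $\one$ and $0$ satisfy \eqref{CC1}. So the compact convex set $\{(H_{d^s})_{s=1}^{N-1}:\theta\in\Theta\}$ misses the cone of tuples of positive semidefinite matrices. Hence there are $Z_s\succeq0$ with
\begin{equation}\label{sep}
\sup_{\theta\in\Theta}\ \sum_{s=1}^{N-1}\operatorname{tr}(Z_sH_{d^s})<0 .
\end{equation}
Let $V_1,\dots,V_{N-1}$ be mutually orthogonal subspaces of $\R^l$ of dimension $m+1$, to be chosen in Step 2. Let $w^s$ be a tuple of $m+1$ vectors in $V_s$ with Gram matrix $Z_s$. Put
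\[
w=\sum_sw^s,\qquad\gamma^r=\sum_{s<r}q_{i_r}w^s\quad(1\leq r\leq N).
\]
By orthogonality, the sum in \eqref{sep} equals
\begin{equation}\label{lin}
\sum_sH_{d^s}(w^s)=H_0(w)+2\sum_r\theta_r\ip{\gamma^r}{p_{i_r}w}.
\end{equation}
Let $\zeta=(1,2,\dots,m-1,0,0)$, so that $q_i\zeta=0\neq p_i\zeta$ for every $i$. Maximizing \eqref{lin} over $\Theta$ shows that, for a small $\varepsilon>0$ that does not depend on the $V_s$,
\begin{equation}\label{neg}
\frac12H_0(w)+\frac{\varepsilon^2}{2}H_0(\zeta)
+\sum_i\max_{r:\,i_r=i}\ip{\gamma^r}{p_iw}<0 .
\end{equation}

\emph{Step 2: answering the calls.} During visit $r$, answer as if $g_{i_r}$ were
\[
g^{(r)}(y)=\max\{\ip{\gamma^t}{y}:~t\leq r,\ i_t=i_r\}.
\]
This function involves only $V_1,\dots,V_{r-1}$. By \eqref{graph}, each answer is certified by the value and a subgradient of $g^{(r)}$ at one point, which we call its \emph{base point}. The answer does not change if $g^{(r)}$ is replaced by a larger convex function with the same value at the base point.

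After visit $r<N$, choose $V_r$ orthogonal to $V_1,\dots,V_{r-1}$ and to all base points so far. For a base point $y$ of visit $r$, this ensures that
\begin{equation}\label{cons}
\ip{\gamma^t}{y}=\ip{\gamma^r}{y}=\ip{q_{i_r}w}{y}
\qquad\text{whenever }t\geq r,\ i_t=i_r .
\end{equation}
In particular, later pieces never contradict earlier answers.

\emph{Step 3: the output.} Let $x$ be the output. Choose a unit vector $\bar e$ orthogonal to all $V_s$, to all base points and to $x_1,\dots,x_m$. For a large constant $C$, define
\[
g_i(y)=\max\Big\{\max_{r:\,i_r=i}\ip{\gamma^r}{y},\
\Big\langle q_iw-\frac{C}{p_i\zeta}\,\bar e,\ y\Big\rangle\Big\}.
\]
Then $g_{i_r}\geq g^{(r)}$, with equality at the base points of visit $r$ by \eqref{cons}. On the problem defined by these $g_i$, the method therefore receives the same answers and outputs $x$.

Put $u=w+\varepsilon\zeta\otimes\bar e$, and let $x',\lambda,z$ be the corresponding vectors. At $p_iu$, the last piece of $g_i$ has the value $\ip{q_iw}{p_iw}-C\varepsilon$, so it is inactive for large $C$. From \eqref{neg}, and from $x_i\perp\bar e$, we obtain
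\begin{equation}\label{final}
\frac12H_0(u)+\sum_ig_i(p_iu)<0,\qquad g_i(x_i)\geq\ip{q_iu}{x_i}\quad(1\leq i\leq m).
\end{equation}
Thus $\Gamma(x,u)>0$. If $\nu=0$, then \eqref{EG} gives $E(x,x',\lambda)>0$.

If $\nu>0$, then $i_N=m$ and $\gamma^N=\lambda$, so $g_m\geq\ip\lambda\cdot$ everywhere. By \eqref{split},
\[
f_m(x_m)\geq\ip{\lambda}{x_m}-\frac\nu2\|\lambda\|^2,\qquad
f_m(x_m')\leq g_m(p_mu)+\frac\nu2\|z\|^2 .
\]
With \eqref{final}, this gives $E(x,x',\lambda)\geq-\frac12H_0(u)-\sum_ig_i(p_iu)>0$. In both cases \eqref{B} fails.
\end{proof}

\begin{rem}\label{Rball}
The numbers $\|p_iu\|>0$ are determined by the $Z_s$ and $\varepsilon$ before the run. For $i<m$, we may therefore add the indicator of the ball $\{\|y\|\leq\|p_iu\|\}$ to $g_i$ and to its provisional versions, and the proof is unchanged. The hard problem then has a saddle point, since its feasible domain is compact and $f_m$ is finite. By rescaling the $Z_s$ and $\varepsilon$, the radius $\|p_1u\|$ can be prescribed.
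\end{rem}

\section{Applications}\label{S5}
We now decide when staircases exist. The \emph{zigzag order with $M$ passes} consists of the first $M(m-1)+1$ terms of
\[
1,2,\dots,m,m-1,\dots,1,2,\dots
\]
For $M=2k-1$ and for $M=2k$, it contains block $m$ exactly $k$ times. For $m=2$ and $M=2k-1$, it consists of $k$ ADMM sweeps $1,2$.

\subsection{Applications to \eqref{P2} and \eqref{P1}}
We begin with two blocks.

\begin{theorem}\label{TP2}
Assume {\rm(A1)}. If $(\omega,\alpha)$ is attainable along an order that contains block $2$ exactly $k$ times, then
\begin{equation}\label{eqP2}
2k\arctan\sqrt{\alpha\mu}\ \geq\ \arctan\sqrt{\mu/\omega}.
\end{equation}
Conversely, if \eqref{eqP2} holds, the pair is attained non-ergodically along the zigzag order with $2k$ passes. For orders that end with block $2$, both statements hold with $2k-1$ in place of $2k$.
\end{theorem}

\begin{rem}
Take $\omega=0$, $\delta=\pi/(4k)$ and $\alpha\mu=\tan^2\delta$. For the staircase of Lemma \ref{Lstair}, the $j$th visit to block $2$ has
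\[
1-d_2^s=2\sin^2(j\delta),\qquad
\beta_s=\frac{\sqrt\Delta}{\alpha}=\mu\,\frac{\sin((2j-1)\delta)}{\sin\delta}.
\]
Thus the accumulated weight follows a squared sine, whereas it grows quadratically in \cite{ZXL}.
\end{rem}

The same constant governs linearized methods for \eqref{P1}.

\begin{theorem}\label{TP1}
Let $f$ in \eqref{P1} be $\sigma$-strongly convex and let $\|A\|\leq a$, where $\sigma,a>0$. Consider deterministic methods that know $\sigma,a,b$ and solve at most $k\geq1$ problems
\[
\min_x\Big\{f(x)-v^Tx+\frac\beta2\|x\|^2\Big\},\qquad\beta\geq0 .
\]
They access $A$ only through products with $A$ and $A^T$, whose number is bounded independently of the problem. Such a method can guarantee
\[
f(x)-f(x')-\lambda^T(Ax-b)\leq\frac\omega2\|x'-x^0\|^2+\frac\alpha2\|\lambda-\lambda^0\|^2,
\quad\forall x'\in\Omega,~\forall\lambda,
\]
in all dimensions if and only if
\[
2k\arctan\frac{\sqrt{\alpha\sigma}}{a}\ \geq\ \arctan\sqrt{\sigma/\omega}.
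\]
In that case $O(k)$ products suffice, and $x$ can be the solution of the last subproblem.
\end{theorem}

\subsection{Applications to \eqref{P3}}
If only the visits to the smooth block are counted, the answer does not depend on $m$.

\begin{theorem}\label{TP3}
Assume {\rm(A2)}. If $(\omega,\alpha)$ is attainable along an order that contains block $m$ exactly $k$ times and ends with it, then
\begin{equation}\label{eqP3}
(2k-1)\arctan\sqrt{\omega\nu}\ \geq\ \arctan\sqrt{\nu/\alpha}.
\end{equation}
Conversely, if \eqref{eqP3} holds, the pair is attained non-ergodically along the zigzag order with $2k-1$ passes.
\end{theorem}

For two blocks, this gives an exact minimax value for the objective error.

\begin{corollary}\label{Ccomp}
Let $F=\varphi+h$, where $\varphi$ is convex with $L$-Lipschitz gradient and $h$ is closed, proper and convex. Suppose that $F$ has a minimizer within distance $R$ of $x^0$. With $k\geq1$ proximal steps on $h$ and $k$ proximal or gradient evaluations of $\varphi$, one can find $x$ such that
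\[
F(x)-\min F\leq\frac{LR^2}{2}\tan^2\frac{\pi}{4k+2}.
\]
No deterministic method with $k$ proximal steps on $h$ has a smaller dimension-free bound, even with any fixed larger number of evaluations of $\varphi$.
\end{corollary}

When $\varphi$ is accessed through $k$ gradients only, the optimal bound is that of OptISTA, which is asymptotic to $LR^2/k^2$ \cite{JDR}. Proximal access to $\varphi$ therefore gains a factor that tends to $32/\pi^2$.

The zigzag order solves the inner blocks twice per cycle. The multi-block methods of \cite{HTY,ZXL} instead follow each forward sweep by a back substitution, which needs no call. The next result covers every deterministic correction of this kind.

\begin{theorem}\label{TF}
Fix $m\geq3$, put $r=\sqrt{(m-2)/(m-1)}$, and let the order consist of $k$ sweeps $1,\dots,m$.

\noindent{\rm(i)} Under {\rm(A0)}, the pair $(\omega,\alpha)$ is attainable only if $k\sqrt{\omega\alpha}\geq r$. It is attained non-ergodically if $(k-2)\sqrt{\omega\alpha}\geq r$.

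\noindent{\rm(ii)} Under {\rm(A2)}, let $\alpha_k\geq0$ tend to zero, and let $\omega_k$ be the infimum of all $\omega$ for which $(\omega,\alpha_k)$ is attainable. Then
\[
\lim_{k\to\infty}k^2\omega_k=\frac{\pi^2r^2}{4\nu}.
\]
This constant is reached asymptotically by pairs with $\alpha=0$ that are attained non-ergodically.
\end{theorem}

\begin{rem}
The third column of the table in Section 1 is read off from \cite[Sections 4.1, 5.1 and 5.2]{ZXL}. In the notation of that paper, the first two rows have $\alpha=(\tau^k)^2/(\gamma\beta)$ with $\tau^k\sim2/k$. The parameter conditions force $\gamma\beta\leq2\sigma/\|A\|^2$ in the first row and $\gamma\beta\leq\mu$ in the second. The third row has $\omega=\beta(\tau^k)^2/\gamma$ with $\beta/\gamma\geq1/\nu$. The fourth has $\omega\alpha=(\tau^k/\gamma)^2$ with $\tau^k\sim1/k$ and $\gamma\leq1$. So the $O(1/k)$ constant of \cite{ZXL} becomes optimal for forward sweeps as $m\to\infty$, while each of its $O(1/k^2)$ constants can be lowered by a factor of at least $16/\pi^2$.
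\end{rem}

\appendix
\section{Proofs for Section \ref{S5}}
The three exact results rest on one lemma.

\begin{lemma}\label{Lstair}
Let $\kappa>0$, $\delta=\arctan\sqrt\kappa$ and $\phi_0=\arctan\sqrt{\kappa/(\omega\alpha)}$.

\noindent{\rm(i)} If an order with $k$ visits to block $m$ has a staircase, then $\phi_0\leq2k\delta$. If the order also ends with $m$, then $\phi_0\leq(2k-1)\delta$. Both statements remain true when the blocks $i<m$ may take steps of either sign.

\noindent{\rm(ii)} If $\phi_0\leq M\delta$, the zigzag order with $M$ passes has a staircase that satisfies the side condition.
\end{lemma}

\begin{proof}
Put $\varrho=1/\sin\phi_0$. The right side of \eqref{CC1} equals $\kappa(\varrho^2-d_m^2)$.

(i) Write $d_m=\varrho\sin\phi$, so that $\phi$ decreases from $\phi_0$ to $0$ along the staircase. By \eqref{CC1},
\[
|d_{m-1}-\varrho\sin\phi|\leq\varrho\tan\delta\cos\phi .
\]
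A step of block $m$ from $\phi$ to $\phi'<\phi$ leaves $d_{m-1}$ unchanged. Hence
\[
\sin\phi-\sin\phi'\leq\tan\delta\,(\cos\phi+\cos\phi').
\]
This says that $\tan\frac{\phi-\phi'}2\leq\tan\delta$, so $\phi-\phi'\leq2\delta$. If the step is the last of the order, then $d_{m-1}=0$, and the first display gives $\phi\leq\delta$. Summing over the steps proves (i).

(ii) Let $\delta'=\phi_0/M\leq\delta$. For $0\leq j\leq M$, put
\[
t_j=\varrho\sin((M-j)\delta')\quad(j\text{ even}),\qquad
t_j=\frac{\varrho\sin((M-j)\delta')}{\cos\delta'}\quad(j\text{ odd}).
\]
Then $t_0=1$ and $t_M=0$. For even $j$, the neighbouring terms with indices in $[0,M]$ are
\[
t_{j\mp1}=t_j\pm\varrho\tan\delta'\cos((M-j)\delta').
\]
So the sequence is nonincreasing, and $(t_j-t_{j\pm1})^2\leq\kappa(\varrho^2-t_j^2)$ for even $j$.

For $j=1,\dots,M$, let each visit in the $j$th group of $m-1$ visits move its coordinate to $t_j$. The one remaining visit moves its coordinate to $0$. After any visit of group $j$, the vector $d$ consists of two constant runs with values $t_{j-1}$ and $t_j$, and $d_m$ is the value with even index. Thus \eqref{CC1} holds. At each visit to block $m$ we have $d_1=\dots=d_{m-1}$, so \eqref{CC2} holds.
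\end{proof}

\begin{proof}({\bfseries Proof of Theorems \ref{TP2} and \ref{TP3}})
If $\kappa=0$, there is no staircase and the stated inequality is false. Let $\kappa>0$. Under (A1) we have $\kappa=\alpha\mu$ and $\kappa/(\omega\alpha)=\mu/\omega$. Under (A2) we have $\kappa=\omega\nu$ and $\kappa/(\omega\alpha)=\nu/\alpha$. Necessity follows from Theorem \ref{Tlow} and Lemma \ref{Lstair}(i). Sufficiency follows from Lemma \ref{Lstair}(ii) and Theorem \ref{Tup}.
\end{proof}

\begin{proof}({\bfseries Proof of Theorem \ref{TP1}})
Rescaling $A$, $b$ and the multipliers reduces the statement to $a=1$. We use $m=2$, $\mu=\sigma$ and the order $1,2,\dots,1,2,1$ with $k$ visits to block $2$.

\emph{Sufficiency.} We use the lifting of O'Connor and Vandenberghe \cite{OV}. Put $B=(I-AA^T)^{1/2}$ and $Q=(A~~B)$, so that $QQ^T=I$. On $\R^n\times\R^l$, let $f_1$ be the indicator of $\{y:Qy=-b\}$. Let $f_2(x,t)=f(x)$ if $t=0$, and $+\infty$ otherwise.

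Apply Theorem \ref{TP2} to the constraint $y_1+y_2=0$, starting from $y_2^0=(x^0,0)$ and the multiplier $Q^T\lambda^0$. The output satisfies $Qy_1=-b$ and $y_2=(x,0)$. The bound \eqref{B} at $y_2'=-y_1'=(x',0)$ and the multiplier $Q^T\lambda$ is the required inequality.

A call to block $2$ is one subproblem for $f$. A call to block $1$ is the projection $y\mapsto y-Q^T(Qy+b)$. Every vector in the run has the form $(x,Bt)$ and can be stored as $(x,t)$. Since $Q(x,Bt)=A(x-A^Tt)+t$, a projection takes three products, and $B$ is never formed.

\emph{Necessity.} Suppose that the inequality fails. We repeat the proof of Theorem \ref{Tlow}, but allow the $\theta_r$ with $i_r=1$ to have either sign. There is still no staircase, by Lemma \ref{Lstair}(i) if $\kappa>0$ and directly from \eqref{CC1} if $\kappa=0$.

The set in Step 1 is now a polyhedron. Its recession directions have the form $(c_sp_1q_1)_s$ with $c_s\in\R$. Since $p_1q_1$ is indefinite, no nonzero direction lies in the semidefinite cone. Disjoint nonempty closed convex sets without a common direction of recession can be separated strongly \cite[Corollary 11.4.1]{Rock}, so \eqref{sep} still holds.

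As \eqref{lin} is bounded above, the numbers $\ip{\gamma^r}{p_1w}$ with $i_r=1$ are all equal. They are zero because $\gamma^1=0$. We now take for $g_1$ the indicator of
\[
Y=\{y:\ip{\gamma^t}{y}=0\text{ for all }t\text{ with }i_t=1\},
\]
and use only the constraints with $t\leq r$ during visit $r$. By \eqref{cons}, the later constraints hold at the earlier base points, so the answers remain consistent. Also $g_1(p_1u)=0$. Hence \eqref{final} holds for any output whose first block is $0$.

Let $A$ be the orthogonal projector onto $Y^\perp$, and let $b=0$, $x^0=0$, $\lambda^0=0$ and $f=g_2+\frac\sigma2\|\cdot\|^2$. A call to block $1$ with $\beta=1$ returns $v-Av$, so it supplies a product with $A=A^T$. A method for \eqref{P1} with output $x$ is thus a method following our order with output $(0,x)$. We have $x_2'\in Y=\ker A$, and $\lambda=\gamma^N$ satisfies $A\lambda=\lambda$. Therefore $E>0$ reads
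\[
f(x)-f(x_2')-\lambda^TAx>\frac\omega2\|x_2'\|^2+\frac\alpha2\|\lambda\|^2 ,
\]
which contradicts the guarantee.
\end{proof}

\begin{proof}({\bfseries Proof of Corollary \ref{Ccomp}})
We may assume $x^0=0$. Take $f_1=h$, $f_2(y)=\varphi(-y)$, the constraint $x_1+x_2=0$, $\nu=1/L$ and $\alpha=0$. For $k+1$ sweeps, \eqref{eqP3} says that $\omega\geq\omega^*:=L\tan^2\frac{\pi}{4k+2}$. In Lemma \ref{Lstair}(ii) we have $t_1=1$, so the first visit is empty. The call \eqref{last} only sets $x_2=-x_1$. Thus $k$ calls to each function give the upper bound.

Conversely, any method as in the statement follows the order of $k+1$ sweeps, with output $(x,-x)$. Let $\omega<\omega^*$. The proof of Theorem \ref{Tlow}, with Remark \ref{Rball}, gives a problem in which the domain of $h$ is the ball of radius $R$ and $F(x)-F(x_1')>\omega R^2/2$. A minimizer of $F$ exists and lies in this ball, and $\min F\leq F(x_1')$. Let $\omega$ increase to $\omega^*$.
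\end{proof}

\begin{proof}({\bfseries Proof of Theorem \ref{TF}})
Put $\bar m=m-1$, so that $r^2=(\bar m-1)/\bar m$. Write $Dd=(d_j-d_{j+1})_j\in\R^{\bar m}$.

\emph{Upper bounds.} Let $(\psi_a)_{a\in\mathbb Z}$ be nonincreasing and nonnegative, with $\psi_a=1$ for $a<0$. In sweep $j$, let block $i$ move its coordinate to $\psi_a$, where $a=(j-1)\bar m+i-m$. The path ends at $0$ if $\psi_{(k-2)\bar m}=0$. After this move,
\[
d=(\psi_{a-i+1},\dots,\psi_a,\ \psi_{a+1-\bar m},\dots,\psi_{a-i+1})\quad\text{if }i<m,
\]
and $d=(\psi_{a-\bar m},\dots,\psi_a)$ if $i=m$. Up to sign, in the first case $\bar m-1$ entries of $Dd$ are single decrements of $\psi$, and one entry is a sum of $\bar m-1$ decrements. In the second case all $\bar m$ entries are single decrements. If $a<0$, then $d=\one$. For $a\geq0$, put $a'=\max\{a-\bar m,0\}$. In both cases,
\begin{equation}\label{win}
\|Dd\|\leq\bar mr\max_{t\leq a}(\psi_{t-1}-\psi_t),\qquad d_m\leq\psi_{a'} .
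\end{equation}

For (i), let $\psi$ decrease by $\sqrt{\omega\alpha}/(\bar mr)$ per index until it reaches $0$. Then \eqref{CC1} holds by \eqref{win}, and $\psi_{(k-2)\bar m}=0$ if $(k-2)\sqrt{\omega\alpha}\geq r$. Theorem \ref{Tup} applies.

For (ii), take $\alpha=0$ and put $h=\sqrt{\kappa/(1+\kappa)}/(\bar mr)<1$. Define
\[
\psi_0=1-h^2,\qquad
\psi_a=\max\Big\{0,\ \psi_{a-1}-h\sqrt{1-\psi_{a'}^2}\Big\}\quad(a\geq1).
\]
Every decrement up to index $a$, including the first, is at most $h(1-\psi_{a'}^2)^{1/2}$. By \eqref{win},
\[
(1+\kappa)\|Dd\|^2\leq\kappa(1-\psi_{a'}^2),
\]
which gives \eqref{CC1}. Just before a visit to block $m$, either $d=\one$ or $d_{m-1}=\psi_a\leq\psi_{a'}$. So the same inequality gives \eqref{CC2}.

It remains to find when $\psi$ vanishes. Write $\psi_a=\cos\chi_a$ with $\chi_a\in[0,\pi/2]$, and note that $\chi_0\geq h$. As long as $a\geq1$ and $\psi_a>0$, we have $\cos\chi_{a-1}-\cos\chi_a=h\sin\chi_{a'}$. The mean value theorem and the monotonicity of $(\sin t)/t$ give
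\[
h\ \geq\ \chi_a-\chi_{a-1}\ \geq\ h\,\frac{\sin\chi_{a'}}{\sin\chi_a}
\ \geq\ h\,\frac{\chi_{a'}}{\chi_{a'}+\bar mh}.
\]
Each increment is therefore at least $h/m$, so $\chi_{a'}\geq(a'+1)h/m$. Inserting this bound gives $\chi_a-\chi_{a-1}\geq h(1-m\bar m/a)$. Hence $\psi_a>0$ implies
\[
h\big(a-m\bar m(1+\log a)\big)<\pi/2 .
\]
Fix $\varepsilon>0$, and take $\sqrt{\omega\nu}=(1+\varepsilon)\pi r/(2k)$ and $a=(k-2)\bar m$. The left side tends to $(1+\varepsilon)\pi/2$, so $\psi_a=0$ for large $k$. By Theorem \ref{Tup}, $(\omega,0)$ is then attained non-ergodically. Thus $\limsup k^2\omega_k\leq\pi^2r^2/(4\nu)$.

\emph{Lower bounds.} By Theorem \ref{Tlow}, an attainable pair has a staircase. Let $d^-$ and $d^+$ be its points before and after a sweep. Let $d^{(j)}$ be its point after the step of block $j\leq\bar m$ in that sweep. The entries of $Dd^{(j)}$ sum to $d_1^+-d_m^-$, and its $j$th entry is $d_j^+-d_{j+1}^-$. Therefore
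\[
\sum_{j=1}^{\bar m}\Big\langle\frac{\one}{\bar m}-e_j,\ Dd^{(j)}\Big\rangle
=\sum_{j=2}^{m-1}(d_j^--d_j^+).
\]
Each vector $\one/\bar m-e_j$ has norm $r$. Let $\Phi$ denote the mean of $d_2,\dots,d_{m-1}$, which decreases from $1$ to $0$. The Cauchy--Schwarz inequality and \eqref{CC1} give
\begin{equation}\label{speed}
r(\Phi^--\Phi^+)\leq\sqrt{\omega\alpha+\kappa(1-(d_m^-)^2)} .
\end{equation}
Under (A0) we have $\kappa=0$, and summing over the sweeps proves (i).

Under (A2), \eqref{CC1} also gives $|d_m-\Phi|\leq\sqrt{\bar m(\omega\alpha+\kappa)}$. So the right side of \eqref{speed} is at most $\sqrt{\kappa(1+\epsilon-(\Phi^-)^2)}$, where
\[
\epsilon=\alpha/\nu+2\sqrt{\bar m(\omega\alpha+\kappa)} .
\]
The function $(1+\epsilon-t^2)^{-1/2}$ increases on $[0,1]$, so its integral over $[\Phi^+,\Phi^-]$ is at most $\sqrt\kappa/r$. Summing over the sweeps yields
\[
k\sqrt{\omega\nu}\ \geq\ r\arcsin\frac1{\sqrt{1+\epsilon}} .
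\]
By the upper bound, we need only consider $\omega=O(k^{-2})$. With $\alpha=\alpha_k$ we then have $\epsilon\to0$, and so $\liminf k^2\omega_k\geq\pi^2r^2/(4\nu)$.
\end{proof}

\end{document}
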